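# An NP-hard gap between statistical and computational efficiency for sparse principal components beneath dense factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evidence that efficient algorithms for sparse principal component analysis need extra data has come from average-case conjectures or from restricted classes of algorithms. This paper derives such a trade-off from NP ≠ RP, for independent Gaussian observations from a higher-rank spiked covariance model. The target is a $k$-sparse eigenvector in $\mathbb R^p$ with nonzero entries $\pm1/\sqrt k$. It lies beneath at most $r$ stronger factors and has a constant eigengap. It also explains more variance than any other vector of the same form, with a small constant restricted eigengap. For $k,r\le p^\varepsilon$ and any fixed $\varepsilon\le1/10$, we show that:

- (a) exhaustive search recovers the signed support from $O(k\log p)$ samples;
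- (b) a polynomial-time method attains any fixed accuracy from $O(p^{(1+\varepsilon)/2})$ samples;
- (c) unless NP = RP, no polynomial-time method attains a certain constant accuracy from $c\sqrt p$ samples.

Under the randomized exponential time hypothesis, $k$ and $r$ may be polylogarithmic in $p$, which makes the gap exponential. The lower bound extends to arbitrary $k$-sparse vectors and any constant correlation when the restricted eigengap is $p^{-\varepsilon}$. We also prove that, unless the polynomial hierarchy collapses, no reduction of the same type establishes a gap when the sparse vector is the maximal eigenvector and has a constant eigengap.

## 1. Introduction

Principal component analysis (PCA) estimates eigenvectors of a $p\times p$ covariance matrix from $n$ observations. It is inconsistent in spiked models when $p/n$ does not vanish [14]. Sparsity restores consistency, but exploiting it leads to a combinatorial search.

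Amini and Wainwright [1] made the resulting tension precise for a $k$-sparse maximal eigenvector. They showed that diagonal thresholding recovers the support at sample size of order $k^2\log p$, and that every method needs order $k\log p$. They also showed that a semidefinite relaxation attains the latter rate if it has a rank-one solution, for $k=O(\log p)$. Their paper closes by asking about spiked matrices of higher rank.

Later work indicates that efficient methods cannot reach the smaller rate. Krauthgamer, Nadler and Vilenchik [16] identified regimes in which the relaxation fails. Berthet and Rigollet [4] derived a gap from the planted clique conjecture, and their reduction was extended in [9, 11, 24]. These results concern either particular algorithms or an average-case conjecture, and the gap they describe is at most quadratic.

One would prefer to rely on NP-hardness. Maximizing variance over sparse vectors is NP-hard [18], but this gives no trade-off, because the problem remains hard with unlimited data. A trade-off requires a problem that is easy with many samples, identifiable with few, and hard in between. There are general obstacles to proving statistical hardness by worst-case reductions [2, 7].

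Two earlier results come closest. Zhang, Wainwright and Jordan [25] used a worst-case assumption to separate prediction rates in sparse regression with an ill-conditioned fixed design. Blanc, Koch, Strassle and Tan [6] obtained trade-offs in sample size from NP-hardness, for concept classes constructed to encode satisfying assignments. Their reduction guesses the sample, so NP ≠ RP yields a logarithmic lower bound and polynomial bounds require stronger hypotheses.

In this paper we study a sparse spike that lies beneath several stronger factors. At the population level, one eigendecomposition solves the problem. Statistically, order $k\log p$ samples suffice. We prove that polynomial-time methods need order $\sqrt p$ samples unless NP = RP, and that the exponent $1/2$ cannot be improved. To our knowledge, this is the first gap in sample complexity for a Gaussian PCA model that rests on NP ≠ RP alone.

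The proof rests on the observation that an eigengap can be present and yet invisible. We encode a formula in a subspace whose distinguished sparse vector is the solution. All other directions of that subspace are then coupled to random dense directions, which isolates the solution in the spectrum. A reduction cannot carry out this coupling without knowing the solution. It can, however, couple every direction, and fewer than order $\sqrt p$ observations do not reveal the difference.

Our last result explains why the sparse vector must not be on top. If it is the maximal eigenvector with a constant eigengap, then a reduction of this type, at any sample size above the order $k\log p$, implies coNP ⊆ AM.

Section 2 states the results, Sections 3–5 prove them, and Section 6 concludes. The appendices contain concentration facts and a rounding lemma.

### 1.1. Notation

For unit vectors, the loss is $\ell(u,z)=(1-\langle u,z\rangle^2)^{1/2}=\operatorname{dist}(u,\mathbb Rz)$. Vectors and signed supports are identified up to a global sign. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\widehat\Sigma$ for the sample covariance, and $\Delta=\widehat\Sigma-\Sigma$. Constants $c,C$ may depend on the fixed parameters $\beta,\Lambda$ below.

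Algorithms may be randomized, and they receive the model parameters. Observations are rounded to $p$ binary digits after the point, which has a negligible effect on our upper bounds.

## 2. Main results and consequences

Fix rationals $\beta>0$ and $\Lambda\ge2\beta$. We consider two parameter sets:

- $\mathcal U_{\rm flat}$ is the set used in [1], of unit vectors with exactly $k$ nonzero entries, each equal to $\pm1/\sqrt k$.
- $\mathcal U_{\rm sparse}$ is the set of all unit vectors with at most $k$ nonzero entries.

For either set $\mathcal U$, we observe $n$ independent samples from $N(0,\Sigma)$, where
$$\Sigma=I_p+\beta zz^T+H,\qquad z\in\mathcal U. \tag{1}$$
The unknown matrix $H\succeq0$ satisfies two conditions, with parameters $1\le r\le p$ and $0<\kappa\le1/2$.

**A1 (eigengap).** $Hz=0$, $\operatorname{rank}H\le r$, and the nonzero eigenvalues of $H$ lie in $[\Lambda,2\Lambda]$.

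**A2 (restricted eigengap).** For all $u\in\mathcal U$,
$$z^T\Sigma z-u^T\Sigma u\ge\kappa\beta\,\ell(u,z)^2. \tag{2}$$

Denote the resulting classes by $\mathcal M_{\rm flat}(p,k,r,\kappa)$ and $\mathcal M_{\rm sparse}(p,k,r,\kappa)$. The case $H=0$ is the spiked identity model.

Under A1, $z$ is an eigenvector whose eigenvalue $1+\beta$ is at distance at least $\beta$ from the rest of the spectrum. Condition A2 says that $z$ is the leading principal component within $\mathcal U$. It is equivalent to $u^THu\le(1-\kappa)\beta\,\ell(u,z)^2$. Thus the factors, though stronger than the spike, contribute less to any direction in $\mathcal U$.

An estimator has *accuracy $\delta$* on a class if, for every $\Sigma$ in the class, it returns a unit vector with $\ell(\widehat z,z)\le\delta$ with probability at least $1/2$.

### 2.1. Exhaustive search

The statistical benchmark is the maximizer $\widehat z$ of $u^T\widehat\Sigma u$ over $\mathcal U$. Its analysis is standard (compare [23, 24]).

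**Proposition 1 (Performance of exhaustive search).** *Suppose that $z\in\mathcal U$, that (2) holds, and that $\|\Sigma\|\le1+2\Lambda$. If $n\ge Ck\log p$, then with probability $1-O(1/p)$,*
$$\ell(\widehat z,z)\le\frac C\kappa\sqrt{\frac{k\log p}n}.$$
*If $\mathcal U=\mathcal U_{\rm flat}$ and $n\ge C\kappa^{-2}k\log p$, then $\widehat z=\pm z$ with probability $1-O(1/p)$.*

### 2.2. Faster methods

We split the sample into four parts, with sample covariances $\widehat\Sigma_1,\dots,\widehat\Sigma_4$, and fix a tolerance $\eta\in(0,1/2)$.

1. Set $T=\{i:(\widehat\Sigma_1)_{ii}\ge1+\beta\eta^2/(2k)\}$, as in diagonal thresholding [1, 14].
2. Let $W\subseteq\mathbb R^T$ be the span of the top $\min(r+1,|T|)$ eigenvectors of $(\widehat\Sigma_2)_{TT}$.
3. With $\lambda=1+\beta$, minimize $y^T(\widehat\Sigma_3-\lambda I)(\widehat\Sigma_4-\lambda I)y$ over unit vectors $y\in W$.

The last step is an eigenvalue computation. It uses an unbiased estimate of $(\Sigma-\lambda I)^2$, in the spirit of [15].

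**Proposition 2 (Performance of faster methods).** *Let $\delta\in(0,1)$. On either class, loss at most $\delta$ is attained with probability $1-O(1/p)$:*

(a) *in polynomial time, by the method above with $\eta=c\delta$, if*
$$n\ge C\delta^{-6}\Big(k^2\log p+kr+\sqrt{p(r+\log p)}\Big);$$

(b) *in time $(C/(\delta\sqrt\kappa))^{r+1}\operatorname{poly}(n,p)$, if $n\ge C(\delta^2\kappa)^{-3}(k^2\log p+kr)$.*

Only part (a) involves $\sqrt p$. For constant $\kappa$ and $\delta$, part (b) removes this term in polynomial time when $r=O(\log p)$.

### 2.3. Computational limits

Our main result is that, with more factors, the $\sqrt p$ term cannot be removed.

**Theorem 3 (Computational limitations).** *Assume NP ≠ RP. Fix $\varepsilon\in(0,1/10]$, and set $R=\lfloor p^\varepsilon\rfloor$ and $n=\lfloor\sqrt p/(15\Lambda)\rfloor$.*

(a) *There are absolute constants $\kappa_0,\delta_0>0$ such that no polynomial-time estimator using $n$ samples has accuracy $\delta_0$ on $\mathcal M_{\rm flat}(p,k,R,\kappa_0)$ for all large $p$ and all $k\le R$.*

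(b) *For every $\delta<1$, no polynomial-time estimator using $n$ samples has accuracy $\delta$ on $\mathcal M_{\rm sparse}(p,k,R,1/R)$ for all large $p$ and all $k\le R$.*

*Under the randomized exponential time hypothesis (ETH), both statements hold with $R=\lfloor(\log p)^{C_0}\rfloor$, for an absolute constant $C_0$.*

**Remarks.** Part (a) rules out signed support recovery in particular. Part (b) rules out any constant correlation with $z$. Combining the theorem with Propositions 1 and 2 gives the following orders of sample size, for constant accuracy.

| Class and hypothesis | Enough for exhaustive search | Needed in polynomial time | Enough in polynomial time |
|---|---|---|---|
| flat, NP ≠ RP | $k\log p$ | $\sqrt p$ | $p^{(1+\varepsilon)/2}$ |
| sparse, NP ≠ RP | $p^{3\varepsilon}\log p$ | $\sqrt p$ | $p^{(1+\varepsilon)/2}$ |
| either, ETH | $\operatorname{polylog}p$ | $\sqrt p$ | $\sqrt p\operatorname{polylog}p$ |

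Since $\varepsilon$ is arbitrary, the exponent $1/2$ is sharp. Throughout, the data are independent and exactly Gaussian, the covariance has bounded condition number, and the eigengap is constant.

### 2.4. The maximal eigenvector

Let $\mathcal M_{\max}$ consist of the matrices $\beta zz^T+\Gamma$ with $z\in\mathcal U_{\rm flat}$, $\Gamma z=z$ and $0\preceq\Gamma\preceq I$. This class contains the model of [1]. Efficient methods estimate $z$ on it from about $k^2\log p$ samples [17, 24].

We now describe the type of reduction used for Theorem 3(a). An *$(\epsilon,\delta)$-sampling reduction* from SAT to a class consists of two polynomial-time algorithms. The *sampler* takes a formula $\varphi$ and random strings $\omega_1,\omega_2$. It chooses $(n,p,k)$ using only $\varphi$ and $\omega_1$, and outputs $n$ vectors in $\mathbb R^p$. The *decoder* takes $(\varphi,\omega_1,\omega_2)$ and a unit vector, and never accepts an unsatisfiable formula.

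For satisfiable $\varphi$, we require that for an inverse-polynomial fraction of strings $\omega_1$ there be a function $z(\omega_2)$, not necessarily efficiently computable, with two properties:

- The decoder accepts every unit vector within loss $\delta$ of $z(\omega_2)$.
- The joint law of $z(\omega_2)$ and the output is within total variation distance $\epsilon$ of the joint law of the spike of $\Sigma$ and $n$ rounded samples from $N(0,\Sigma)$, for some random $\Sigma$ in the class.

**Theorem 4 (A barrier for the maximal eigenvector).** *For every $\delta>0$ there are $\epsilon,C>0$ with the following property. If SAT has an $(\epsilon,\delta)$-sampling reduction to $\mathcal M_{\max}$ that always uses $p\ge C$ and $n\ge Ck\log p$, then coNP ⊆ AM.*

**Remarks.** This inclusion collapses the polynomial hierarchy [8]. By contrast, Section 4 gives, for every $\epsilon>0$, an $(\epsilon,\delta_0)$-sampling reduction to $\mathcal M_{\rm flat}$ with $n$ of order $\sqrt p$.

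The difference is convexity. Averaging covariance matrices that share a maximal eigenvector preserves its eigengap. Averaging matrices that share an interior eigenvector can destroy it. The barriers of [2, 7] are similar in spirit. Theorem 4 applies to a worst-case base covariance and to a spike that depends on the sampler's randomness in an arbitrary way.

## 3. Proof of Propositions 1 and 2

Facts (F1)–(F3) are stated in Appendix A.

*Proof of Proposition 1.* The matrix $uu^T-zz^T$ has nuclear norm $2\ell(u,z)$. Hence any $u\in\mathcal U$ with $u^T\widehat\Sigma u\ge z^T\widehat\Sigma z$ satisfies
$$\kappa\beta\,\ell(u,z)^2\le\langle\Delta,uu^T-zz^T\rangle\le2\ell(u,z)\,\|\Delta|_{\operatorname{span}(u,z)}\|. \tag{3}$$
By (F1) and a union bound, all principal submatrices of $\Delta$ of order $2k$ have norm at most $C\sqrt{k\log p/n}$. This proves the first claim.

For flat $u\ne\pm z$, choose the sign so that $\langle u,z\rangle\ge0$. Let $j\ge1$ count the indices in the support of $u$ at which $u_i\ne z_i$. There are at most $(2kp)^j\le p^{3j}$ such vectors, and $\ell(u,z)^2\ge1-\langle u,z\rangle\ge j/k$. By (F1) with $t=5j\log p$, all of them simultaneously satisfy
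$$\|\Delta|_{\operatorname{span}(u,z)}\|\le C\sqrt{j\log p/n}\le C\ell(u,z)\sqrt{k\log p/n}.$$
For $n\ge C\kappa^{-2}k\log p$, this is incompatible with (3). □

*Proof of Proposition 2.* We first analyze steps 1 and 2, assuming $n\ge C\eta^{-6}(k^2\log p+kr)$.

By (F1), all diagonal entries are estimated to within $\beta\eta^2/(4k)$. Each $i\notin T$ therefore has $z_i^2\le\eta^2/k$, so that $\|z_{T^c}\|^2\le\eta^2$. Each $i\in T$ has $\Sigma_{ii}-1\ge\beta\eta^2/(4k)$. Since $\operatorname{tr}(\Sigma-I)\le\beta+2\Lambda r$, we get $|T|\le Ckr/\eta^2$.

Applying (F1) again gives $\|(\widehat\Sigma_2-\Sigma)_{TT}\|\le\beta\eta^2/2$. The matrix $(\Sigma-I)_{TT}$ has rank at most $r+1$. By Weyl's inequality, any unit vector $y\in\mathbb R^T$ orthogonal to $W$ satisfies
$$\beta\langle y,z\rangle^2\le y^T(\Sigma-I)y\le\beta\eta^2.$$
It follows that
$$\operatorname{dist}(z,W)^2\le2\eta^2. \tag{74}$$

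*Part (a).* Put $M=(\Sigma-\lambda I)^2$. By A1, unit vectors satisfy
$$\beta^2\ell(y,z)^2\le y^TMy\le C\ell(y,z)^2.$$
With $\Delta_i=\widehat\Sigma_i-\Sigma$, the objective in step 3 differs from $y^TMy$ by
$$y^T\Delta_3(\Sigma-\lambda I)y+y^T(\Sigma-\lambda I)\Delta_4y+y^T\Delta_3\Delta_4y.$$

Fix $y$ and let $t=C(r+\log p)$. By (F1), the first two terms are $O(\sqrt{t/n})$ with probability $1-O(e^{-t})$.

For the third term, decompose each observation $x$ into its regression on $\langle x,y\rangle$ and an independent residual. If the fourth part has $n'$ observations, this shows that
$$\Delta_4y=(\chi^2_{n'}/n'-1)\,\Sigma y+\sqrt{\chi^2_{n'}}\;g/n',$$
where $g$ is a centered Gaussian vector with covariance at most $CI$. Hence $\|\Delta_4y\|\le C\sqrt{p/n}$ with probability $1-O(e^{-t})$. Conditioning on $\Delta_4$ and applying (F1) to $\Delta_3$ bounds the third term by $C\sqrt{pt}/n$.

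A union bound over a $1/4$-net of the unit sphere of $W$, of size at most $9^{r+1}$, makes these bounds uniform. Using (74), we conclude that
$$\beta^2\ell(\widehat z,z)^2\le C\big(\eta^2+\sqrt{t/n}+\sqrt{pt}/n\big).$$
This proves (a) with $\eta=c\delta$.

*Part (b).* Replace step 3 by a search. Take an $\eta$-net of the unit sphere of $W$, and map each of its points to a nearest point of $\mathcal U$, which is found by sorting. Return the candidate with the largest empirical variance.

By (74), some candidate is within distance $6\eta$ of $z$. Its variance is at least $1+\beta-36\beta\eta^2$. By (F1), the variances of all $k$-sparse unit vectors are estimated to within $\beta\eta^2$. Thus (2) gives $\kappa\,\ell(\widehat z,z)^2\le38\eta^2$, and we take $\eta=c\delta\sqrt\kappa$. □

## 4. Proof of Theorem 3

### 4.1. Outline

Let $V$ be a subspace of $\mathbb R^m$, regarded as the first $m$ coordinates of $\mathbb R^p$, and let $z\in V\cap\mathcal U$. Call $(V,z)$ *$\kappa$-separated* if
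$$\operatorname{dist}(u,V)^2\ge2\kappa\,\ell(u,z)^2\qquad\text{for all }u\in\mathcal U. \tag{4}$$

The proof has two parts.

(A) Section 4.2 shows that, given only $V$, one can imitate order $\sqrt p$ samples from model (1) with spike $z$.

(B) Sections 4.3 and 4.4 encode satisfiability in separated pairs, for the two parameter sets.

By the Valiant–Vazirani theorem [21], a randomized polynomial-time map sends unsatisfiable formulas to unsatisfiable ones. It sends satisfiable formulas to uniquely satisfiable ones with inverse-polynomial probability. It therefore suffices to accept uniquely satisfiable formulas with constant probability, while never accepting unsatisfiable ones.

For a formula of size $s$, our constructions have $m,k,1/\kappa\le s^{C}$ for large $s$, with $C$ absolute. For the main statements, take $p$ to be a sufficiently large power of $s$, so that these quantities are at most $R$. A polynomial-time estimator then puts SAT in RP.

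For the last statement, take $p=\lceil\exp(s^{1/8})\rceil$. The resulting algorithm runs in time $\exp(O(s^{1/8}))$. This contradicts randomized ETH, since a 3-CNF formula in $\nu$ variables has size $O(\nu^3\log\nu)$.

### 4.2. Hiding the eigengap

**Lemma 5.** *Suppose $m,k,1/\kappa\le p^{1/5}$. There is a sampler, running in time polynomial in $n$, $p$ and the length of a rational description of $V$, that outputs $n$ vectors with the following property. For every $\kappa$-separated pair $(V,z)$, the output law is within total variation distance*
$$\frac{3\Lambda n}{2\sqrt p}+o(1)$$
*of a mixture of laws $N(0,\Sigma)^{\otimes n}$. Each $\Sigma$ in the mixture has spike $z$ and satisfies A1 and A2 with parameters $r=m$ and $\kappa$.*

*Proof.* Put $d=\dim V$, $p'=p-m$ and $a=3\Lambda/2-\beta$. Let the columns of $U\in\mathbb R^{m\times d}$ be an orthonormal basis of $V$. The sampler draws one matrix $G\in\mathbb R^{p'\times d}$ with independent $N(0,a/p')$ entries, and outputs
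$$x^i=\begin{pmatrix}\sqrt\beta\,U\\G\end{pmatrix}f^i+\xi^i,\qquad i=1,\dots,n, \tag{5}$$
where $f^i\sim N(0,I_d)$ and $\xi^i\sim N(0,I_p)$ are independent. Given $G$ and the $f^i$, each entry is Gaussian with unit variance and a computable mean. The rounded output can therefore be generated in polynomial time, up to total variation error $o(1)$.

By rotation invariance, the law of (5) does not depend on the choice of basis. For the analysis we may take $U=(z,U')$, and write $G=(g,G')$ accordingly.

Consider the modified process in which $g$ is replaced by zero. Given $G'$, its observations are independent with covariance $I+\beta zz^T+H$, where
$$H=BB^T,\qquad B=\begin{pmatrix}\sqrt\beta\,U'\\G'\end{pmatrix}.$$

*Verification of A1.* We have $B^Tz=0$ and $B^TB=\beta I+G'^TG'$. By (F2), with probability $1-o(1)$ all eigenvalues of $B^TB$ equal $3\Lambda/2+o(1)$.

*Verification of A2.* By (F2) and a union bound over supports, with probability $1-o(1)$ every $k$-sparse $h\in\mathbb R^{p'}$ satisfies
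$$\|G'^Th\|\le\theta\sqrt\beta\,\|h\|,\qquad\theta=C\sqrt{(m+k\log p)/p}\le\sqrt\kappa/4.$$

Fix $u\in\mathcal U$. Write $\ell=\ell(u,z)$ and $D=\operatorname{dist}(u,V)$. The projection of $u$ onto the range of $U'$ has norm $\sqrt{\ell^2-D^2}$, and the last $p'$ coordinates of $u$ have norm at most $D$. Since $\ell\le D/\sqrt{2\kappa}$ by (4),
$$\frac{u^THu}\beta\le\big(\sqrt{\ell^2-D^2}+\theta D\big)^2\le\ell^2-D^2\Big(1-\frac{2\theta}{\sqrt{2\kappa}}-\theta^2\Big)\le\ell^2-\frac{D^2}2\le(1-\kappa)\ell^2.$$
This is A2. Conditioning on these events for $G'$ changes the modified law by $o(1)$.

*Comparison of the two processes.* Let $(v,F')\in\mathbb R^{n\times d}$ have rows $f^i$, where $v$ is the first column. Condition on this matrix and on the first $m$ coordinates of the observations. These have the same joint law in both processes.

Averaging over $G$, the other $p'$ columns of the data matrix are independent centered Gaussian vectors. Their covariance is
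$$K_0=I_n+\frac a{p'}F'F'^T\quad\text{in the modified process},\qquad K_1=K_0+\frac a{p'}vv^T\quad\text{in (5)}.$$
With $t=(a/p')\,v^TK_0^{-1}v\le a\|v\|^2/p'$, the Kullback–Leibler divergence per column is
$$\mathrm{KL}\big(N(0,K_1)\,\|\,N(0,K_0)\big)=\tfrac12\big(t-\log(1+t)\big)\le t^2/4.$$
Since $\mathbb E\|v\|^4\le3n^2$ and $p'\ge p/2$, the total divergence is at most $3a^2n^2/(2p)$. By Pinsker's inequality, the total variation distance is at most $an/\sqrt p$. □

At the sample size of Theorem 3, the distance is below $1/8$ for large $p$. Hence an estimator of accuracy $\delta$, applied to the sampler's output, has loss at most $\delta$ with probability at least $3/8$.

### 4.3. Flat vectors: proof of part (a)

We use the smooth and strong canonical PCP theorem of Paradise [20], in the following form.

**Fact 6.** *There are constants $q$ and $\alpha>0$, and a polynomial-time map from a formula $\varphi$ to a list of $M$ constraints on $N$ Boolean variables, with the following properties. Each constraint involves at most $q$ variables, and all variables occur in the same number of constraints. If $\varphi$ is unsatisfiable, every assignment violates at least $\alpha M$ constraints. If $\varphi$ is uniquely satisfiable, there is an assignment $w$ satisfying all constraints, and every assignment at Hamming distance $j$ from $w$ violates at least $\alpha Mj/N$ of them.*

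Each variable occurs in at most $qM/N$ constraints. In the uniquely satisfiable case, every assignment $x$ therefore obeys
$$\#\{\text{constraints containing some }i\text{ with }x_i\ne w_i\}\le\frac q\alpha\,\#\{\text{constraints violated by }x\}. \tag{6}$$

*Construction.* Let $A_c$ be the set of local assignments satisfying constraint $c$. Introduce a block of coordinates
$$s_c,\qquad(t_{c,b})_{b\in A_c},\qquad(y_{c,b})_{b\in A_c},$$
of size at most $L=1+2^{q+1}$. For each variable $i$ of $c$, define the linear form $\mu_{c,i}=\sum_bb_i\,t_{c,b}$. Let $V$ be the solution space of
$$\sum_bt_{c,b}=s_c,\qquad y_{c,b}=2t_{c,b}-s_c, \tag{7}$$
$$s_c=\bar s,\qquad\mu_{c,i}=\bar\mu_i. \tag{8}$$
Here $\bar s$ is the average of all $s_c$, and $\bar\mu_i$ is the average of $\mu_{c,i}$ over the constraints containing $i$.

Define $\zeta\in V$ by setting $s_c=1$, letting $t_{c,\cdot}$ be the indicator of $w|_c$, and determining $y$ from (7). This vector has entries in $\{0,\pm1\}$. Its number of nonzero entries is $k=\sum_c(2+|A_c|)$, which can be computed without knowing $w$. Put $z=\zeta/\sqrt k$.

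**Lemma 7.** *If $\varphi$ is uniquely satisfiable, then $(V,z)$ is $\kappa_0$-separated for $\mathcal U_{\rm flat}$, where $\kappa_0>0$ is absolute.*

*Proof.* For $\xi\in\mathbb R^p$, let $Q(\xi)$ be the sum of the squared residuals in (7) and (8) and of the squared coordinates outside the blocks. Blocks have bounded size, and subtracting an average is an orthogonal projection. Thus $Q(\xi)=\|\mathsf B\xi\|^2$ for a matrix $\mathsf B$ of bounded norm with kernel $V$. In particular, $Q(\xi)\le C\operatorname{dist}(\xi,V)^2$.

Now let $\xi=\sqrt k\,u$ with $u\in\mathcal U_{\rm flat}$, and write $Q=Q(\xi)$. Let $s^*$ and $\mu_i^*$ be nearest integers to $\bar s$ and $\bar\mu_i$. Call a block *good* if it satisfies (7), has $s_c=s^*$, and has $\mu_{c,i}=\mu_i^*$ for all its variables. By integrality, every other block contributes at least $1/4$ to $Q$. So at most $4Q$ blocks fail to be good.

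Suppose first that $s^*=0$. In a good block, $y_{c,b}=2t_{c,b}$ with both entries in $\{0,\pm1\}$, so the whole block vanishes. Hence $k=\|\xi\|^2\le(1+4L)Q$.

Otherwise, after changing the sign of $\xi$ if necessary, $s^*=1$. In a good block, (7) forces $t_{c,\cdot}$ to be the indicator of one element of $A_c$. Define $x_i=1$ if $\mu_i^*=1$, and $x_i=0$ otherwise. Every good block then encodes $x|_c$, so $x$ violates at most $4Q$ constraints. By (6), $\xi$ and $\zeta$ differ in at most $4(1+q/\alpha)Q$ blocks. Therefore
$$\|\xi-\zeta\|^2\le\big(1+16L(1+q/\alpha)\big)Q.$$

In both cases $k\,\ell(u,z)^2\le CQ\le C'k\operatorname{dist}(u,V)^2$, with absolute constants. □

*Decoding.* Run the estimator on the output of Lemma 5. For each of the two signs of $\widehat z$, round $\sqrt k\,\widehat z$ to a nearest integer vector. Set $x_i=1$ if more than half of the resulting values $\mu_{c,i}$ equal $1$, and $x_i=0$ otherwise. Accept if either assignment violates fewer than $\alpha M$ constraints. Unsatisfiable formulas are never accepted.

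Suppose that $\ell(\widehat z,z)\le\delta_0$. For one of the signs, $\|\widehat z-z\|^2\le2\delta_0^2$, so the rounded vector differs from $\zeta$ in at most $8\delta_0^2k$ blocks. A variable can be decoded wrongly only if at least half of its blocks are among these. Counting incidences, at most
$$2q\cdot8\delta_0^2k\le16qL\delta_0^2M$$
constraints contain a wrongly decoded variable. This is less than $\alpha M$ for a small absolute $\delta_0$. A uniquely satisfiable formula is thus accepted with probability at least $3/8$, which proves part (a).

### 4.4. Arbitrary sparse vectors: proof of part (b)

We now need a subspace in which the solution has more zeros than any other real vector, with a quantitative margin. We use a quadratic lifting, in which spurious points have rank at least two. This idea appears in hardness proofs for minimum distance [3] and for the sparsest vector in a real subspace [5]. No PCP is needed.

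Consider a circuit of AND and NOT gates with a unique satisfying input. Let $w\in\{0,1\}^N$ list its wire values, and put $x^*=(1,w)$, with indices $0,\dots,N$. Then $x^*$ is the unique Boolean solution with $x_0=1$ of a system of equations of the forms
$$x_i^2=x_0x_i,\qquad x_0x_l=x_ix_j,\qquad x_0x_l=x_0^2-x_0x_i,\qquad x_0x_l=x_0^2. \tag{9}$$
These express Booleanity of every variable, the AND gates, the NOT gates and the output condition.

Let $\mathcal L$ be the space of symmetric matrices satisfying (9) with each $x_ix_j$ replaced by $X_{ij}$. It contains $X^*=x^*x^{*T}$. Write $\sigma_2(X)$ for the second largest singular value.

**Lemma 8.** *For every $X\in\mathcal L$, there is a scalar $\tau$ such that all entries of $X-\tau X^*$ have absolute value at most $401\,\sigma_2(X)$.*

See Appendix B for the proof.

**Lemma 9.** *Fix $\gamma\in(0,1)$. Suppose we are given such a circuit and a set $\mathcal I$ of wires, exactly one of which, $i^*$, has value $1$. In randomized polynomial time we can construct a subspace $V$ and an integer $k$ with the following property. With probability at least $9/10$, there is $z$ such that $(V,z)$ is $\kappa$-separated for $\mathcal U_{\rm sparse}$, with $1/\kappa\le\operatorname{poly}(N)$, and $\|z-e_{i^*}\|\le\gamma/2$. Here $e_i$, for $i\in\mathcal I$, are designated coordinate vectors.*

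*Proof.* Put $B=16(N+1)$ and $A=NB+1$, so that $A\le B^2/16$. Let $J=\lceil CN^2A^2\rceil$. For $j\le J$, independently draw $h_j$ uniformly from $\{1,\dots,B\}^N$ and $g_j$ uniformly from $\{1,\dots,B^2\}^{N+1}$.

Define a linear map $\Phi$ on $\mathcal L$ with two kinds of coordinates:

- *test coordinates* $g_j^TX(-b,h_j)$, for $j\le J$ and $b\in\{0,\dots,A-1\}$;
- *designated coordinates* $KX_{0i}$, for $i\in\mathcal I$.

Set $V=\Phi(\mathcal L)$ and $z=\Phi(X^*)/\|\Phi(X^*)\|$.

At $X^*$, a test coordinate equals $\langle g_j,x^*\rangle(\langle h_j,w\rangle-b)$. For each $j$, this vanishes for exactly one $b$. Thus $z$ has $k=J(A-1)+1$ nonzero entries. The test coordinates of $\Phi(X^*)$ are polynomially bounded, so a polynomially large $K$ ensures $\|z-e_{i^*}\|\le\gamma/2$.

*Step 1: a fixed matrix rarely has a small test coordinate.* Fix $X$ and $\eta\ge0$ with
$$\sigma:=\sigma_2(X)>4(N+1)^2\eta. \tag{10}$$
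Let $\rho=(-b,h_1)$ with $b$ uniform. Its coordinates are independent, and each is uniform on at least $B$ integers.

Let $U$ be the $2\times(N+1)$ matrix whose rows are two leading right singular vectors of $X$. By the Cauchy–Binet formula, some $2\times2$ submatrix of $U$ has determinant at least $1/(N+1)$ in absolute value. Its norm is at most one, so its least singular value is at least $1/(N+1)$.

Condition on all coordinates of $\rho$ outside these two columns. Distinct values of the remaining pair give vectors $X\rho$ at distance at least $\sigma/(N+1)$ from each other. Hence
$$\mathbb P\Big[\|X\rho\|<\frac\sigma{2(N+1)}\Big]\le B^{-2}.$$
Outside this event, (10) implies that some coordinate of $X\rho$ exceeds $2\eta$ in absolute value. Given the other entries of $g_1$, at most one value of the corresponding entry gives $|g_1^TX\rho|\le\eta$. Altogether,
$$\mathbb P\big[|g_1^TX\rho|\le\eta\big]\le2B^{-2}\le\frac1{8A}.$$

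*Step 2: uniformity.* The sets $\{Y:|\langle X,Y\rangle|\le\eta\}$, as $X$ and $\eta$ vary, are intersections of two halfspaces. They form a class of VC dimension $O(N^2)$.

Apply (F3) for each $b$, average over $b$, and use Markov's inequality. With probability at least $9/10$, the fraction of test coordinates with absolute value at most $\eta$ is within $1/(4A)$ of its mean, for all $X$ and $\eta$ simultaneously. On this event, whenever (10) holds, at most $3J/8$ test coordinates have absolute value at most $\eta$.

*Step 3: separation.* Let $u$ be any $k$-sparse unit vector, and let $\eta=\operatorname{dist}(u,V)=\|u-\Phi(X)\|$. The vector $u$ vanishes on at least $JA-k=J-1>3J/8$ test coordinates. On each of these, $\Phi(X)$ has absolute value at most $\eta$. So (10) fails, and $\sigma_2(X)\le4(N+1)^2\eta$.

The map $\Phi$ has polynomially bounded norm. By Lemma 8,
$$\ell(u,z)\le\eta+\operatorname{dist}(\Phi(X),\mathbb Rz)\le\operatorname{poly}(N)\,\eta.$$
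This is (4). □

*Decoding.* Suppose that an estimator has accuracy $\delta<1$, and take a rational $\gamma\in(0,1)$ with $\gamma^2\le1-\delta^2$. We recover the satisfying input one bit at a time, pruning a list as in [19]. The list holds at most $16/\gamma^2$ prefixes, one of which is correct.

Extend each prefix in both possible ways. For each extension, add gates computing whether the input begins with it, and let $\mathcal I$ be the set of their outputs. Apply Lemma 9 and Lemma 5, and run the estimator. Say that the run *nominates* $i\in\mathcal I$ if $|\langle\widehat z,e_i\rangle|\ge\gamma/2$.

A run nominates at most $4/\gamma^2$ extensions. If $|\langle\widehat z,z\rangle|\ge\gamma$, it nominates the correct one. This happens with probability at least $\frac9{10}\cdot\frac38>\frac13$.

Perform $N$ independent runs, and keep the extensions nominated in at least a quarter of them. At most $16/\gamma^2$ survive. By Hoeffding's inequality, the correct one is lost with probability $e^{-\Omega(N)}$.

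After the last bit, accept if some string in the list satisfies the circuit. This never accepts an unsatisfiable formula, and accepts a uniquely satisfiable one with probability tending to one. The proof of Theorem 3 is complete. □

## 5. Proof of Theorem 4

We use the following case of a theorem of Haitner, Mahmoody and Xiao [12]. Consider an oracle that first supplies uniformly random strings $\omega$. Given one of these strings and a circuit $f$, it then supplies independent uniformly random strings $\omega'$ with $f(\omega')=f(\omega)$. Any language decided with bounded error in polynomial time, using a constant number of rounds of queries to this oracle, lies in AM ∩ coAM.

We decide SAT with two rounds. Draw $\omega_1$, and obtain $\omega_2$ from the oracle. Let $Y$ consist of the first $n-1$ vectors output by the sampler. Ask the oracle for polynomially many strings $\omega_2'$ that produce the same $Y$, and record the last vector produced by each. This gives independent draws from the conditional law $Q_Y$ of the last observation given $Y$.

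*The conditional law retains the spike.* Suppose that $\varphi$ is satisfiable and that $\omega_1$ is one of the strings in the definition. Let $Q$ be the sampler's joint law of spike and data, and let $P$ be the nearby model law.

Let $\widetilde z(Y)$ be the result of exhaustive search on $Y$. Matrices in $\mathcal M_{\max}$ satisfy (2), so Proposition 1 gives $P[\widetilde z\ne\pm z]\le\epsilon$ when $C$ is large. Consequently $Q[\widetilde z\ne\pm z]\le2\epsilon$.

Let $P_Y$ be the conditional law of the last observation under $P$. Let $P'_Y$ be the same law, conditioned further on $z=\pm\widetilde z(Y)$. Where a conditioning event is null, use the rounded law $N(0,I+\beta\widetilde z\widetilde z^T)$. Given $\Sigma$, the last observation is independent of $Y$. Hence $P'_Y$ is a mixture of rounded Gaussian laws from $\mathcal M_{\max}$, all with spike $\pm\widetilde z$.

Since $P$ and $Q$ are within distance $\epsilon$,
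$$\mathbb E_Q\,\mathrm{TV}(Q_Y,P_Y)\le2\epsilon,\qquad\mathbb E_Q\,\mathrm{TV}(P_Y,P'_Y)\le\epsilon+P[\widetilde z\ne\pm z]\le2\epsilon.$$
By Markov's inequality, with probability at least $3/4-2\epsilon$ we have both $\widetilde z=\pm z$ and $\mathrm{TV}(Q_Y,P'_Y)\le16\epsilon$.

On this event, let $\bar\Sigma$ be the mean covariance in the mixture $P'_Y$. Then
$$z^T\bar\Sigma z=1+\beta,\qquad\bar\Sigma\preceq I+\beta zz^T. \tag{11}$$

*Recovering the spike from many draws.* What remains is robust PCA (see [13]), for which a short argument suffices here. Put $\tau=\epsilon^{-1/2}$. On the set $\{Z\succeq0,\ \operatorname{tr}Z=1\}$, define the concave function
$$F(Z)=\mathbb E_{x\sim Q_Y}\min(x^TZx,\tau).$$
Replacing $Q_Y$ by $P'_Y$ changes it by at most $16\epsilon\tau$. Under the unrounded mixture, Jensen's inequality gives $\mathbb E(x^TZx)^2\le3(1+\beta)^2$. The truncation therefore changes the mean by at most $3(1+\beta)^2/\tau$. Rounding is negligible for large $p$, since the integrand is $2\sqrt\tau$-Lipschitz in $x$. It follows that
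$$|F(Z)-\langle\bar\Sigma,Z\rangle|\le C'\sqrt\epsilon\qquad\text{for all }Z,$$
where $C'$ depends only on $\beta$.

The sets $\{x:x^TZx>t\}$ form a class of VC dimension $O(p^2)$. By (F3), integrated over $t\in[0,\tau]$, polynomially many draws estimate $F$ uniformly to within $\sqrt\epsilon$, with probability at least $9/10$.

We maximize the empirical version to accuracy $\sqrt\epsilon$ by convex programming. By (11), the result $\widehat Z$ satisfies $z^T\widehat Zz\ge1-O(\sqrt\epsilon)$. Hence its leading eigenvector has loss $O(\epsilon^{1/4})$, which is at most $\delta$ for small $\epsilon$. The decoder accepts this vector.

One trial thus accepts a satisfiable formula with inverse-polynomial probability, and never accepts an unsatisfiable one. Polynomially many parallel trials decide SAT with two rounds of queries. Therefore SAT ∈ coAM, which is equivalent to coNP ⊆ AM. □

## 6. Discussion

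We have shown that a spiked Gaussian model exhibits a trade-off between samples and computation, assuming only NP ≠ RP. When a sparse component with a small restricted eigengap lies beneath sufficiently many stronger factors, the dependence of the sample size on dimension is logarithmic for exhaustive search and of order $\sqrt p$ for polynomial-time methods.

The $\sqrt p$ scale is familiar from detecting a dense signal [10, 15]. Here it marks the point at which the eigengap becomes usable, although the data identify the eigenvector much earlier.

Several questions remain. First, the restricted eigengap in Theorem 3 is a small constant for flat vectors, and tends to zero for arbitrary sparse vectors. Lemma 5 holds for every $\kappa\le1/2$ in its range, so stronger hardness results for separated pairs would transfer directly. Second, our upper and lower bounds differ by a factor $\sqrt{r+\log p}$. Finally, we have not derived the gap between $k\log p$ and $k^2\log p$ for the maximal eigenvector from a worst-case assumption. Theorem 4 shows that a polynomial-time sampling reduction from SAT is unlikely to do so.

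## Appendix A: Concentration facts

The following bounds can be found in Chapters 4, 7 and 8 of [22].

**(F1)** Let $E$ be a fixed subspace of dimension $d$, and suppose $d+t\le n$. For Gaussian samples, $\|\Delta|_E\|\le C\|\Sigma\|\sqrt{(d+t)/n}$ with probability at least $1-2e^{-t}$. Taking $d=2$ bounds any fixed bilinear form.

**(F2)** For an $N\times d$ standard Gaussian matrix, with probability at least $1-2e^{-t^2/2}$, the largest singular value is at most $\sqrt N+\sqrt d+t$. If $N\ge d$, the smallest is at least $\sqrt N-\sqrt d-t$.

**(F3)** For a class of sets of VC dimension $v$ and $J$ independent draws, the expected maximal difference between empirical and true probabilities is at most $C\sqrt{v/J}$.

## Appendix B: Proof of Lemma 8

Put $\sigma=\sigma_2(X)$. After replacing $X$ by $-X$ if necessary, write $X=yy^T+E$ with $\|E\|=\sigma$. Every entry of $E$ has absolute value at most $\sigma$. Let $M=\|y\|_\infty$. If $M^2\le400\sigma$, take $\tau=0$.

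Otherwise, the equations $X_{ii}=X_{0i}$ give $|y_i(y_i-y_0)|\le2\sigma$ for every $i$. Applying this to a largest coordinate shows that $|y_0|\ge M/2$, so that $y_0^2>100\sigma$.

Set $t=y/y_0$ and $\theta=2\sigma/y_0^2<1/50$. Then $|t_i(t_i-1)|\le\theta$, so $t$ is coordinatewise within $2\theta$ of a Boolean vector $x$ with $x_0=1$. In particular, $|t_it_j-x_ix_j|\le5\theta$ for all $i,j$.

Each equation in (9) has at most three monomials, with coefficients $\pm1$. Its residual is at most $3\sigma/y_0^2=3\theta/2$ at $t$, and hence at most $33\theta/2<1$ at $x$. The residual at $x$ is an integer, so it vanishes. By uniqueness, $x=x^*$.

With $\tau=y_0^2$, every entry of $X-\tau X^*$ has absolute value at most $\sigma+5\theta y_0^2=11\sigma$. □
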